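# Two-Sided Loss Bounds for Poincaré Embeddings of Grassmannians

Claude

*Autonomous unpublished manuscript*

**Keywords:** Grassmannian, Poincaré Disk, Stochastic Neighbor Embedding, Geometric Separators, Random Partitions.

**Abstract:** This paper studies the optimal loss of GrassCaré, the embedding of Li and Pimentel-Alarcón that draws $N$ subspaces on the Poincaré disk. Their upper bound is never smaller than $2\log N-O(1)$. We replace it with upper and lower bounds that hold for every collection of subspaces and depend on how much affinity is cut by clusterings of each size. These determine the optimal KL-divergence up to absolute constants and a necessary correction for hubs. We then show that clusters are not needed for a small loss. For any collection of dimension $d$ and mean perplexity $k$ with a bounded number of local scales, the optimal loss is at most $\log(Nk)+\frac32d\log d+O(d)$. The constant $\frac32$ is optimal, and so is our leading dependence on the number of scales.

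## 1 INTRODUCTION

Many procedures in data analysis return subspaces, and comparing many such outputs calls for a picture of the Grassmannian $\mathbb G(m,r)$, whose points are the $r$-dimensional subspaces of $\mathbb R^m$. The GrassCaré embedding of Li and Pimentel-Alarcón (2023) provides one. It turns geodesic distances into neighbor probabilities, and then looks for points in the Poincaré disk $\mathbb D$ with similar probabilities.

Their main theorem bounds the optimal loss when the subspaces form clusters. However, that bound is at most a constant below the loss of the picture in which all points coincide. If each subspace has a bounded number of effective neighbors, it only gives a KL-divergence of about $\log N$. It also comes with no lower bound.

We address both gaps. Our first result characterizes the optimal loss through the *leakage* of the data, which is the least affinity cut by a partition into blocks of a given size. Our second result bounds the leakage of an arbitrary collection in terms of its dimension. At constant perplexity, this replaces the $\log N$ divergence by a quantity that depends only on the dimension and the number of local scales. Our third result shows that both dependencies have the right leading coefficient.

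**Paper Organization.** Section 2 describes some uses of the bounds, and Section 3 reviews earlier work. Section 4 fixes the notation. Section 5 states and proves the bounds. Section 6 constructs extremal examples, and Section 7 discusses what remains open.

## 2 APPLICATIONS

**Subspace Clustering:** produces groups of nearby subspaces, often of unequal sizes. Proposition 1 covers this case, and gives the exact limiting loss when equal clusters become tight and far apart.

**Subspace Tracking:** produces subspaces along a path, typically without separated clusters. Theorem 2 needs no separation, and depends on the dimension of the collection rather than on $m$ and $r$.

**Interpreting a Plot.** A large divergence may be caused by the optimizer or by the data. The lower bound in Theorem 1 gives a condition on the data under which no optimizer can do well.

## 3 PRIOR WORK

GrassCaré combines stochastic neighbor embedding (SNE) (Hinton and Roweis, 2002; Van der Maaten and Hinton, 2008) with hyperbolic representations (Nickel and Kiela, 2017; Klimovskaia et al., 2020). The theorem of Li and Pimentel-Alarcón (2023) is the closest result to ours, and we know of no sharper bound for this loss. Following Shaham and Steinerberger (2017), who place separated clusters along a Euclidean line, they evaluate the loss on an explicit embedding. Our upper bounds use the same strategy.

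Recent theory concerns Euclidean targets or different objectives. Calder et al. (2026) derive continuum limits of the SNE and t-SNE energies. Li and Mossel (2026) exhibit high-dimensional data whose t-SNE divergence stays above a positive constant. Snoeck et al. (2025) show that typical neighborhood graphs cannot be preserved in bounded doubling dimension. None of these results estimates the optimal hyperbolic loss of a general finite dataset.

Several of our tools are borrowed. Cutting at random through a centerpoint is the method of Miller et al. (1997). Hyperbolic centerpoint separators appear in Kisfaludi-Bak (2020) and Bläsius et al. (2024), and recursive separation goes back to Lipton and Tarjan (1980). Logarithmic costs of orderings were studied by Chierichetti et al. (2009). Lemma 2 is an intrinsic-dimension form of the Euclidean partition theorem of Charikar et al. (1998), proved with the rounding scheme of Kleinberg and Tardos (2002). We claim no novelty for it; see Naor and Ren (2025) for related results. Combining partitions of different diameters is in the spirit of Lee and Naor (2005).

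## 4 SETUP AND FORMULATION

Let $\mathbb U_1,\dots,\mathbb U_N\in\mathbb G(m,r)$, where $N\ge2$ and repetitions are allowed. The geodesic distance $g_{ij}$ is the Euclidean norm of the vector of principal angles between $\mathbb U_i$ and $\mathbb U_j$. Given arbitrary bandwidths $\gamma_i>0$, define for $i\ne j$

$$p_{j|i}:=\frac{\exp(-g_{ij}^2/2\gamma_i^2)}{\sum_{l\ne i}\exp(-g_{il}^2/2\gamma_i^2)},\qquad P_{ij}:=\frac{p_{j|i}+p_{i|j}}{2N}.$$

Throughout, $I$ is a uniform index and $J\sim p_{\cdot|I}$. Thus $\mathbb Ef(I,J)=\sum P_{ij}f(i,j)$ for symmetric $f$. Logarithms are natural, $H$ is Shannon entropy, and $C$ is an absolute constant that may change between occurrences.

The hyperbolic distance $h_{ij}$ between $z_i,z_j\in\mathbb D$ is determined by

$$\|z_i-z_j\|^2=(1-\|z_i\|^2)(1-\|z_j\|^2)\sinh^2(h_{ij}/2).\tag{1}$$

Let $Z:=\sum_{i\ne j}e^{-h_{ij}^2/\beta}$ and $Q_{ij}:=e^{-h_{ij}^2/\beta}/Z$. This is the normalization used in the proof of Li and Pimentel-Alarcón (2023), and it makes $Q$ a probability distribution. As in their algorithm, we take $\beta\in[1,2]$. The loss is

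$$\mathcal L:=-\sum_{i\ne j}P_{ij}\log Q_{ij}=\frac1\beta\,\mathbb E h_{IJ}^2+\log Z.\tag{2}$$

Let $\mathcal L^*$ be its infimum over all embeddings. The optimal divergence is $\mathrm{KL}^*:=\mathcal L^*-H(P)\ge0$.

The *perplexity* of row $i$ is $k_i:=\exp H(p_{\cdot|i})$, and $k:=\mathbb Ek_I$ is the mean perplexity. Since $P$ is an equal mixture of the laws of $(I,J)$ and $(J,I)$,

$$\log N+\mathbb E\log k_I\le H(P)\le\log(2Nk).\tag{3}$$

To recall the earlier bound, consider $K$ clusters with at least $n_K\ge2$ members each. Suppose distances within clusters are at most $\sqrt2\,\delta\min_i\gamma_i$, and distances between clusters are at least $\sqrt2\,\Delta\max_i\gamma_i$. The bound stated by Li and Pimentel-Alarcón (2023) is

$$\mathcal L^*<\log D+\frac{5e^{\delta^2-\Delta^2}}{\beta(n_K-1)},\tag{4}$$

where

$$D:=N(n_K-1)+N(N-n_K)\exp\Big(-\tfrac1\beta\operatorname{arcosh}^2\big(1+\tfrac{32}{9}\sin\tfrac\pi K\big)\Big).$$

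Since $\operatorname{arcosh}(41/9)=\log 9$, we always have $\log D\ge\log(N(N-1))-4.83/\beta$. Mapping all subspaces to one point already has loss $\log(N(N-1))$. Section 6 also shows that (4) can fail for unequal clusters, so we do not use it.

Our bounds use the following quantities. For real $u\ge1$, the *leakage* is

$$\varepsilon(u):=\min_\Pi\ \Pr(\Pi\text{ separates }I\text{ and }J),$$

where $\Pi$ ranges over partitions of $\{1,\dots,N\}$ into blocks of size at most $u$. It is nonincreasing and vanishes for $u\ge N$. Set

$$A(M):=\int_0^\infty s\,\varepsilon(Me^s)\,ds,\qquad \Psi(\lambda):=\inf_{M\ge1}\{\log M+\lambda A(M)\}.$$

Finally, let $\nu_i:=\sum_jP_{ij}$ and define the *hubness* $\kappa:=N\sum_i\nu_i^2$. It satisfies $1\le\kappa\le N\max_i\nu_i$.

## 5 MAIN THEORETICAL RESULTS AND PROOFS

Our first result makes no assumption on the subspaces or the bandwidths.

**Theorem 1.** *The optimal loss satisfies*

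$$\Psi\Big(\frac1{2\beta}\Big)-3\log\kappa-45\ \le\ \mathcal L^*-\log N\ \le\ \Psi\Big(\frac{43}\beta\Big)+3.\tag{5}$$

*Moreover, let $k_P:=e^{H(P)}/N\ge1$ and $\Theta:=\inf_{M\ge k_P}\{\log(M/k_P)+A(M)\}$. Then*

$$\tfrac18\Theta-3\log\kappa-71\ \le\ \mathrm{KL}^*\ \le\ 43\,\Theta+3.\tag{6}$$

In words, an embedding pays $\log M$ to blur groups of $M$ subspaces, and it pays about $A(M)$ for the affinity that escapes from larger groups. In the absence of hubs, no embedding can do substantially better than the best such trade-off.

The upper bound places the subspaces along a horocycle. The lower bound extracts partitions from an arbitrary embedding, using the following lemma.

**Lemma 1.** *Let $t\ge2$, $x\ge0$ and $\mu,u\ge1$. Let $V$ be a finite family of points in $\mathbb D$, each having at most $\mu$ members of $V$, itself included, within hyperbolic distance $t$. Join two members if their hyperbolic distance is at most $t+x$. Then one can delete at most $176\,e^{x/2}\sqrt{\mu/u}\,|V|$ members so that every remaining component has size at most $u$.*

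*Proof.* Consider a subfamily of $n$ points. The centerpoint theorem gives a point in the convex hull of any $n$ planar points such that every line through it leaves at most $2n/3$ of them on each open side. Apply it in the Klein model, where geodesics are straight, and move this point to the origin by an isometry. Now every diameter of $\mathbb D$ leaves at most $2n/3$ points on each side.

Put $\sigma:=\sinh(t/2)>1$, $\lambda:=2e^{x/2}$ and $a_i:=\sigma(1-\|z_i\|^2)$. Since $\sinh((t+x)/2)\le\lambda\sigma$, equation (1) shows that joined points satisfy
$$\|z_i-z_j\|\le\lambda\max(a_i,a_j).$$
Choose a uniformly random diameter, and delete each $z_i$ within Euclidean distance $\lambda a_i$ of it. No remaining edge crosses the diameter.

If $\|z_i\|\ge1/2$, the deletion probability is at most $2\lambda a_i$. Otherwise $2\lambda a_i>1$. In both cases it is at most $2\lambda\min(1,a_i)$.

For $0<a\le1$, cover $\mathbb D$ by at most $16/a^2$ squares of Euclidean diameter $a$. By (1), two points in one square with $a_i,a_j\ge a$ have $h_{ij}\le t$. Hence at most $16\mu/a^2$ points have $a_i\ge a$, and

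$$\sum_i\min(1,a_i)\le\int_0^\infty\min(n,16\mu/a^2)\,da=8\sqrt{\mu n}.$$

So some diameter deletes at most $16\lambda\sqrt{\mu n}$ points. Charge $16\lambda\sqrt{\mu/n}$ to each member of the subfamily.

Start with $V$ and repeat on each side while its size exceeds $u$. The total charge to one point is at most $16\lambda\sqrt{\mu/u}\sum_{l\ge0}(2/3)^{l/2}\le88\lambda\sqrt{\mu/u}$. $\square$

*Proof of Theorem 1.* **Upper bound.** The curve $q(x):=(x^2,2x)/(x^2+4)$ is a horocycle in $\mathbb D$. By (1), the hyperbolic distance between $q(x)$ and $q(x+y)$, for $y>0$, is $2\operatorname{arsinh}(y/2)$. It satisfies

$$2\log y\le2\operatorname{arsinh}(y/2)\le\min\{y,\,2\log(1+y)\}.\tag{7}$$

Fix $M\ge1$. For $\ell\ge0$, let $\Pi_\ell$ attain $\varepsilon(Me^{2^\ell})$, taking the one-block partition once $Me^{2^\ell}\ge N$. Label the blocks, and sort the indices lexicographically by their labels, with larger $\ell$ more significant. Let $\pi(i)$ be the position of $i$ in this order, and set $z_i:=q(\pi(i)/(eM))$.

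Suppose no partition of level at least $\ell$ separates $i$ and $j$. Then every index between them lies in their block of $\Pi_\ell$, so $|\pi(i)-\pi(j)|<Me^{2^\ell}$. In particular, $h_{ij}\le1$ if they are never separated. If $\ell$ is the highest level that separates them, then

$$h_{ij}\le2\log\big(1+e^{2^{\ell+1}-1}\big)\le2^{\ell+2}.$$

Since $\varepsilon$ is nonincreasing and $\int_{2^{\ell-1}}^{2^\ell}s\,ds=\frac38 4^\ell$, it follows that

$$\mathbb Eh_{IJ}^2\le1+16\sum_{\ell\ge0}4^\ell\varepsilon(Me^{2^\ell})\le1+43A(M).$$

Next, compare each row sum with an integral and substitute $x=2\sinh(y/2)$:

$$\sum_{j\ne i}e^{-h_{ij}^2/\beta}\le eM\int_{\mathbb R}e^{-y^2/\beta}\cosh(y/2)\,dy=eM\sqrt{\pi\beta}\,e^{\beta/16}.$$

These calculations hold for every $\beta>0$. By (2), this embedding satisfies

$$H(P)\le\mathcal L\le\log(NM)+\frac{43}\beta A(M)+c_\beta,\qquad c_\beta:=1+\frac{\log(\pi\beta)}2+\frac\beta{16}+\frac1\beta.\tag{8}$$

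As $c_\beta\le3$ on $[1,2]$, the upper bound in (5) follows.

**Lower bound.** Fix any embedding. Define $t\ge2$ and $M_0\ge1$ by
$$t^2:=\max\{4,\beta\log(N/Z)\},\qquad M_0:=(Z/N)e^{t^2/\beta}.$$
Then $\mathcal L=\log(NM_0)+\mathbb E(h_{IJ}^2-t^2)/\beta$.

We claim that $\mathbb E(t^2-h_{IJ}^2)_+\le4\beta$. This is clear if $t=2$. If $t>2$, then $M_0=1$, so at most $Ne^{-y}$ ordered pairs of distinct indices have $h_{ij}^2\le t^2-\beta y$. Each pair has probability at most $1/N$, and integrating over $y\ge0$ proves the claim. Consequently

$$\mathcal L\ge\log(NM_0)+\frac1\beta\mathbb E(h_{IJ}-t)_+^2-4.\tag{9}$$

Set $b:=10^5\kappa$ and $M:=b^3M_0$. For $x\ge0$, let $\mu:=bM_0e^{x/3}$ and $u:=Me^{2x}$. At most $NM_0+N\le2NM_0$ ordered pairs, diagonal included, have $h_{ij}\le t$. Delete the at most $2NM_0/\mu$ points that have more than $\mu$ points within distance $t$, and apply Lemma 1 to the rest. The set $S$ of all deleted points has $|S|\le178Ne^{-x/3}/b$.

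By Cauchy–Schwarz, the pairs that touch $S$ have probability at most

$$2\sum_{i\in S}\nu_i\le2\sqrt{\kappa|S|/N}\le0.085\,e^{-x/6}.$$

Take the remaining components and the singletons of $S$ as blocks. This gives

$$\varepsilon(Me^{2x})\le\Pr(h_{IJ}>t+x)+0.085\,e^{-x/6}.$$

Therefore

$$A(M)=4\int_0^\infty x\,\varepsilon(Me^{2x})\,dx\le2\,\mathbb E(h_{IJ}-t)_+^2+12.3.$$

Substituting into (9) yields $\mathcal L\ge\log(NM)+A(M)/(2\beta)-3\log b-10.15$. Since $3\log10^5<34.6$, this proves (5).

**Divergence.** The upper bound in (6) is immediate from (5). For the lower bound, it suffices to show that for every $M\ge1$,
$$\log(M/k_P)+A(M)/4\ge\Theta/8-26.$$
This is clear if $M\ge k_P$. Otherwise use (8) with $\beta=344$, which is legitimate because $P$ and $A$ do not depend on $\beta$. Since $c_{344}<26$, we get $\log(k_P/M)\le A(M)/8+26$. The claim follows from $A(M)\ge A(k_P)\ge\Theta$. $\square$

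A single value of the leakage already gives a lower bound. If $y:=\log(u/M)\ge0$, then $A(M)\ge\varepsilon(u)y^2/2$, and $-y+\varepsilon(u)y^2/(4\beta)\ge-\beta/\varepsilon(u)$. Hence $\Psi(1/(2\beta))\ge\log u-\beta/\varepsilon(u)$ whenever $\varepsilon(u)>0$, and

$$\mathcal L^*\ge\log(Nu)-\frac{\beta}{\varepsilon(u)}-3\log\kappa-45.\tag{10}$$

The horocycle also gives a direct replacement for (4).

**Proposition 1.** *In the setting of (4), let $K\ge2$ and let the clusters have sizes $N_1,\dots,N_K$. Put*
$$D_0:=\sum_aN_a(N_a-1),\qquad\eta:=\min\Big\{1,\frac{N-n_K}{n_K-1}e^{\delta^2-\Delta^2}\Big\}.$$
*Then*
$$\mathcal L^*\le\log D_0+\eta+\frac\eta\beta\log^2\frac{e^2K^2}{\eta}.$$

For equal clusters, $D_0=N(n_K-1)$, so the quadratic term in $D$ disappears. By (3), both $H(P)$ and this bound then tend to $\log D_0$ as $\delta\to0$ and $\Delta\to\infty$.

*Proof.* In each row, the unnormalized weight is at least $(n_K-1)e^{-\delta^2}$ inside the cluster and at most $(N-n_K)e^{-\Delta^2}$ outside it. So $I$ and $J$ lie in different clusters with probability at most $\eta$.

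Map cluster $a$ to $q(ab)$, where $b:=e/\sqrt\eta$. By (7), all distances are at most $2\log(Kb)$, and the kernel between clusters $a\ne a'$ is at most $(b|a-a'|)^{-2}$. Using $2N_aN_{a'}\le N_a^2+N_{a'}^2$ and $\sum_aN_a^2\le2D_0$, we get
$$Z\le D_0+\frac{\pi^2}{3b^2}\sum_aN_a^2\le(1+\eta)D_0.$$
Now apply (2). $\square$

We next remove the cluster assumption. Let $B(i,R):=\{j:g_{ij}\le R\}$. We say that the collection has *dimension at most $d$* if, for all $i$, $a>0$ and $s\ge1$, every subset of $B(i,sa)$ with mutual distances greater than $a$ has at most $(3s)^d$ members.

Every collection has dimension at most $r(m-r)$. Indeed, $\mathbb G(m,r)$ is homogeneous and nonnegatively curved. By the Bishop–Gromov inequality, multiplying the radius of a ball by $s\ge1$ multiplies its volume by at most $s^{r(m-r)}$. Packing balls of radius $a/2$ then gives the bound $(2s+1)^{r(m-r)}$.

Let $\rho_i:=\min_{j\ne i}g_{ij}$, and define the *local scale* $\tau_i:=(\rho_i^2+2d\gamma_i^2)^{1/2}$. For $c\in\mathbb Z$, let $f_c$ be the fraction of indices in the class $2^c\le\tau_i<2^{c+1}$. The *effective number of scales* is

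$$T:=\Big(\sum_c\sqrt{f_c}\Big)^2.$$

It is at least $1$ and at most the number of occupied classes. In particular, $T\le2+\log_2(\max_i\tau_i/\min_i\tau_i)$.

**Theorem 2.** *Let $d\ge9$. For every collection of dimension at most $d$ and every choice of bandwidths,*

$$\mathcal L^*\le\log(Nk)+\log T+d\log d+\frac d2\log(d+\log T)+Cd.\tag{11}$$

*In particular, if all rows have the same perplexity, then*

$$\mathrm{KL}^*\le\tfrac32d\log d+\tfrac32\log T+Cd.$$

In words, the divergence is controlled by the dimension and the number of scales, however many subspaces there are and whether or not they cluster. One may always take $d=\max\{9,r(m-r)\}$.

The proof needs partitions into blocks of bounded size. We first construct partitions into blocks of bounded diameter.

**Lemma 2.** *Under the assumptions of Theorem 2, for each $R>0$ there is a random partition with blocks of geodesic diameter at most $R$ that separates each pair $i,j$ with probability at most $C\sqrt d\,g_{ij}/R$.*

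*Proof.* Let $x_i$ be the orthogonal projector onto $\mathbb U_i$, divided by $\sqrt2$. In Frobenius norm, $\|x_i-x_j\|^2$ is the sum of the squared sines of the principal angles. Thus $\frac2\pi g_{ij}\le\|x_i-x_j\|\le g_{ij}$.

Put $a:=R/(16\pi)$, and let $Y$ be a maximal set of indices with mutual geodesic distances greater than $a$. Let $\xi$ have independent $\mathcal N(0,a^2/d)$ entries. For $y\in Y$, let $\mu_i(y)$ be the probability that $x_y$ is the point of $\{x_{y'}:y'\in Y\}$ nearest to $x_i+\xi$. Pinsker's inequality for the two Gaussians gives $\|\mu_i-\mu_j\|_1\le\sqrt d\,g_{ij}/a$.

Fix $i$, and choose $y_0\in Y$ with $\|x_i-x_{y_0}\|\le a$. Suppose $\|x_i-x_y\|=sa$ with $s>1$. Selecting $y$ requires $2\langle\xi,x_y-x_{y_0}\rangle\ge(s^2-1)a^2$, while $\|x_y-x_{y_0}\|\le(s+1)a$. The Gaussian tail bound gives $\mu_i(y)\le e^{-d(s-1)^2/8}$. By the dimension assumption, the $\mu_i$-mass beyond Euclidean distance $8a$ is at most

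$$\sum_{s=8}^\infty\big(5(s+1)e^{-(s-1)^2/8}\big)^d<\tfrac12.$$

Define $F_i(y):=\mu_i(y)\min\{1,(2-\|x_i-x_y\|/(8a))_+\}$. Then $\|F_i\|_1\ge1/2$ and $\|F_i-F_j\|_1\le(\sqrt d+\frac18)g_{ij}/a$.

Draw a single sequence of independent uniform pairs $(y,v)\in Y\times[0,1]$. Assign each $i$ to the first $y$ with $v<F_i(y)$. Indices assigned to the same $y$ are within Euclidean distance $32a$ of each other, hence within geodesic distance $R$. The first pair accepted by either $i$ or $j$ is rejected by the other with probability
$$\frac{\|F_i-F_j\|_1}{\|\max(F_i,F_j)\|_1}\le2\|F_i-F_j\|_1.$$
This bounds the separation probability. $\square$

**Lemma 3.** *Under the assumptions of Theorem 2, for every $u\ge1$,*

$$\varepsilon(u)\le C\sqrt{d+\log T}\,\Big(\frac{kT}{u}\Big)^{1/d}.$$

*Proof.* We may assume $u<N$. Write $n_i(s):=|B(i,s\tau_i)|$ and $n_i:=n_i(1)\ge2$. For $i$ in class $c$, put $T_i:=\sqrt{T/f_c}\ge1$. Note that $\mathbb ET_I=T$ and $\sum_c\sqrt{f_c/T}=1$.

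**Average growth of balls.** Fix a class $c$, an index $j$, and $s\ge1$. The indices $i$ of class $c$ with $g_{ij}\le s\tau_i$ lie in $B(j,2^{c+1}s)$. A maximal $2^{c-1}$-separated subset splits them into at most $(12s)^d$ sets of diameter at most $2^c$. Each such set lies in $B(i,\tau_i)$ for all its members $i$, so it contributes at most $1$ to $\sum_i1/n_i$.

Summing over $j$ gives $\sum_{i\text{ in class }c}n_i(s)/n_i\le N(12s)^d$. Summing over classes with weights $\sqrt{f_c/T}$ gives

$$\mathbb E\frac{n_I(s)}{n_IT_I}\le(12s)^d.\tag{12}$$

**Distance to a random neighbor.** Let $w_{ij}:=\exp(-(g_{ij}^2-\rho_i^2)/2\gamma_i^2)\le1$ for $j\ne i$, and let $W_i:=\sum_{j\ne i}w_{ij}$. Since $p_{j|i}=w_{ij}/W_i\le1/W_i$, we have $W_i\le k_i$. Also $w_{ij}\ge e^{-d}$ when $g_{ij}\le\tau_i$. Hence

$$n_i\le2e^dW_i\le2e^dk_i.\tag{13}$$

Put $S_{ij}:=\max(1,g_{ij}/\tau_i)$. If $g_{ij}\ge\tau_i$, then $g_{ij}^2-\rho_i^2\ge2d\gamma_i^2S_{ij}^2$, so $p_{j|i}\le2e^de^{-dS_{ij}^2}/n_i$. Group these $j$ into shells $s<S_{ij}\le s+1$ and use (12):

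$$\mathbb E\frac{e^{dS_{IJ}^2/2}}{T_I}\le e^{d/2}+2e^d\sum_{s=1}^\infty\big(12(s+1)e^{-s^2/2}\big)^d\le e^{Cd}.$$

Jensen's inequality gives $\frac d2\mathbb ES_{IJ}^2\le Cd+\mathbb E\log T_I\le Cd+\log T$. Thus

$$d\,\mathbb ES_{IJ}^2\le C(d+\log T).\tag{14}$$

**Radius needed to hold $u$ points.** Let $R_i:=\min\{R\ge0:|B(i,R)|>u\}$. The triangle inequality gives $|R_i-R_j|\le g_{ij}$. Put $X_i:=\min(1,\tau_i/R_i)$, with $X_i:=1$ if $R_i=0$.

For $0<y\le1$, the event $X_i\ge y$ implies $n_i(1/y)>u$. By Markov's and Hölder's inequalities, together with (12) and (13),

$$\Pr(X_I\ge y)\le\frac{\mathbb E\,n_I(1/y)^{1/3}}{u^{1/3}}\le\Big(\frac{\mathbb En_I\cdot\mathbb ET_I}{u}\,\mathbb E\frac{n_I(1/y)}{n_IT_I}\Big)^{1/3}\le\Big(\frac\theta y\Big)^{d/3},$$

where $\theta:=66(kT/u)^{1/d}$. Since $d\ge9$,

$$\mathbb EX_I^2\le\int_0^\infty2y\min\{1,(\theta/y)^3\}\,dy=3\theta^2.\tag{15}$$

**The partition.** Make each index with $R_i=0$ a singleton. Draw $\omega$ uniformly from $[0,1)$, and give every other index the level $\lfloor\log R_i+\omega\rfloor$. Split level $\ell$ according to a partition from Lemma 2 with diameter $e^{\ell-\omega}/2$. The block of $i$ has diameter less than $R_i$, so it has at most $u$ members.

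Suppose $R_i>0$ and $g_{ij}\le R_i/2$. The levels of $i$ and $j$ differ with probability at most $|\log R_i-\log R_j|\le2g_{ij}/R_i$. If the levels agree, Lemma 2 is used with diameter at least $R_i/(2e)$. So the pair is separated with probability at most $C\sqrt d\,g_{ij}/R_i$.

Now $\min(1,g_{ij}/R_i)\le S_{ij}X_i$ when $R_i>0$, and $S_{ij}X_i\ge1$ when $R_i=0$. Hence every pair is separated with probability at most $C\sqrt d\,S_{ij}X_i$. Some realization of the partition therefore shows that $\varepsilon(u)\le C\sqrt d\,\mathbb E[S_{IJ}X_I]$. Cauchy–Schwarz, (14) and (15) finish the proof. $\square$

*Proof of Theorem 2.* Since $\int_0^\infty se^{-s/d}ds=d^2$, Lemma 3 gives
$$A(M)\le Cd^2\sqrt{d+\log T}\,(kT/M)^{1/d}.$$
Choose $M:=kT\big(d\sqrt{d+\log T}\big)^d$. Then $A(M)\le Cd$, and (5) gives (11). The divergence bound follows from (3) and $d\log(1+d^{-1}\log T)\le\log T$. $\square$

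## 6 EXTREMAL EXAMPLES

We now construct configurations that attain the leading terms of Theorem 2.

**Theorem 3.** *(a) Let $d=r(m-r)\ge9$. For arbitrarily large $N$, there are $N$ subspaces in $\mathbb G(m,r)$ with a common bandwidth and $T\le2$ such that*
$$\mathcal L^*\ge\log(Nk)+\tfrac32d\log d-Cd.$$

*(b) Let $0<\eta<1$. For every sufficiently large even $N$, there are $N$ subspaces on one geodesic and bandwidths such that $k$ is bounded in terms of $\eta$ alone, $T=N/2$, and*
$$\mathcal L^*\ge\log(Nk)+(1-\eta)\log T.$$

By (3), these are also lower bounds on the divergence, after subtracting $\log(2Nk)$. In particular, part (b) shows that dimension and perplexity alone cannot bound it.

*Proof of (a).* We first work with the Euclidean grid $\{1,\dots,n\}^d$, where $n>2d$, and the bandwidth $\gamma:=\sqrt{d^2+d}$. Let $Z_i:=\sum_{j\ne i}e^{-\|i-j\|^2/2\gamma^2}$. Each point has at least $d^d$ others within sup-distance $d$. This and an integral comparison give

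$$d^de^{-d/2}\le Z_i\le(1+\sqrt{2\pi}\gamma)^d\le e(2\pi d^2)^{d/2}.\tag{16}$$

Thus $\sum_jp_{i|j}\le Z_i/\min_jZ_j\le C^d$, and $\kappa\le C^d$.

Let $v_i:=\sum_jp_{j|i}\|i-j\|^2/2\gamma^2$, so that $\log k_i=\log Z_i+v_i$. Gibbs' inequality against the weights $e^{-\|i-j\|^2/4\gamma^2}$ gives $\log k_i\le d\log(1+2\sqrt\pi\gamma)+v_i/2$. Eliminating $v_i$ and using (16), we get $k\le(Cd)^d$.

Next take any partition into blocks of size at most $u:=d^{5d/2}$, and thicken each grid point to a unit cube. Let $X$ be uniform on the resulting box, and let $\xi$ be an independent centered Gaussian with covariance $d^2$ times the identity.

By the Riesz rearrangement inequality (Lieb and Loss, 2001, Theorem 3.7), a ball maximizes $\int_E\int_E\varphi(x-y)\,dx\,dy$ among sets $E$ of a given volume, where $\varphi$ is the density of $\xi$. A ball of volume at most $u$ has radius at most $d^3/2$. A uniform point in it is within distance $d$ of the boundary with probability at least $1-(1-2/d^2)^d\ge1/d$. The outward component of $\xi$ exceeds $d$ with probability greater than $1/7$. Hence $X+\xi$ leaves the thickened block of $X$ with probability at least $1/(7d)$.

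The probability of leaving the whole box tends to zero as $n\to\infty$. So for large $n$, the point lands in a different block with probability at least $1/(14d)$.

For $\|v\|^2\le d$ we have $\|z+v\|^2\ge\|z\|^2/(1+1/d)-d^2$. By (16), the probability of moving from cube $i$ to cube $j\ne i$ is therefore at most

$$e^{1/2}(2\pi d^2)^{-d/2}e^{-\|i-j\|^2/2\gamma^2}\le e^{3/2}p_{j|i}.$$

It follows that $\varepsilon(u)\ge1/(14e^{3/2}d)>1/(63d)$.

Finally, scale the grid and the bandwidth by $\zeta>0$, and map the grid into $\mathbb G(m,r)$ by the exponential map at any point. As $\zeta\to0$, the geodesic distances divided by $\zeta$ tend to the grid distances. The quantities $k$, $\kappa$ and $\varepsilon(u)$ are continuous in the $p_{j|i}$, so our estimates persist for small $\zeta$. All ratios $\tau_i/\tau_j$ tend to $1$, so eventually $T\le2$. Now (10) gives
$$\mathcal L^*\ge\log N+\tfrac52d\log d-Cd\ge\log(Nk)+\tfrac32d\log d-Cd.\qquad\square$$

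*Proof of (b).* Put $\alpha:=36/\eta$ and $w:=\alpha/(N\log N)$. Place two points at each of $\Lambda,\Lambda^2,\dots,\Lambda^{N/2}$ on a line. Give those at $\Lambda^a$ the bandwidth $\Lambda^a/\sqrt{2\log(1/w)}$. After a common rescaling, this configuration embeds isometrically in a short geodesic. For $\Lambda\ge2$, each pair has its own scale class, so $T=N/2$.

Fix a large $N$ and let $\Lambda\to\infty$. The unnormalized weights in a row tend to $1$ for the twin, $w$ for each earlier point, and $0$ for each later point. In this limit, every normalizer lies in $[1,2]$, every column sum $\sum_jp_{i|j}$ is at most $2$, and
$$\log k_i\le\log2+Nw\log(1/w)\le\log2+2\alpha.$$
Moreover, $p_{j|i}+p_{i|j}\ge w/2$ for all $i\ne j$. A partition into blocks of size at most $N/2$ separates at least $N^2/4$ unordered pairs, so $\varepsilon(N/2)\ge Nw/8$.

Thus a large finite $\Lambda$ gives $k\le3e^{2\alpha}$, $\kappa\le2$ and $\varepsilon(N/2)\ge\alpha/(9\log N)$. By (10), $\mathcal L^*\ge(2-\eta/2)\log N-C$. This proves the claim for large $N$. $\square$

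**Hubs.** The term $\log\kappa$ cannot be omitted from (5). Let $e_0,\dots,e_{N-1}$ be orthonormal, and take the lines spanned by $e_0$ and by $e_0+e_i$ for $1\le i<N$. As a common bandwidth tends to zero, $P$ tends to the uniform law on the $2(N-1)$ ordered pairs that contain the first line. Then $\varepsilon(N/2)>1/2$, so $\Psi(1/(2\beta))\ge\log N-5$.

On the other hand, place the first line at the origin and the others evenly on a circle of hyperbolic radius $R$. Their mutual distances are $2R-O_N(1)$, so $Q$ tends to the same uniform law as $R\to\infty$. Hence $\mathcal L^*-\log N\le\log2$ for small bandwidths.

**Unequal Clusters.** Take $\beta=1$, two copies of one subspace, and $N-2$ copies of another. Here $K=n_K=2$ and $\delta=0$. Let a common bandwidth tend to zero, so that $\Delta\to\infty$. The lower bound in (3) tends to $\log N+(1-2/N)\log(N-3)=2\log N-o(1)$. The right side of (4) tends to $2\log N-\log^29+o(1)$. So (4) fails for large $N$ without a condition on the cluster sizes. Proposition 1 needs no such condition.

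## 7 CONCLUSIONS AND LIMITATIONS

Up to absolute constants and a correction for hubs, the optimal GrassCaré divergence is determined by the leakage of the data. For collections of dimension $d$ with boundedly many scales, the worst-case excess of the loss over $\log(Nk)$ is $\frac32d\log d+O(d)$.

These results concern the global infimum, and they do not show that gradient descent attains it. A small loss reflects neighbor probabilities and does not guarantee that large distances are preserved. Theorem 2 is informative only when $N/k$ is large in terms of $d$ and $T$. We have not optimized the constants in Theorem 1. Theorem 3 establishes sharpness in $d$ and in $T$ separately, and we leave open whether (11) is sharp when both grow together.

## REFERENCES

Bläsius, T., von der Heydt, J.-P., Kisfaludi-Bak, S., Wilhelm, M., and van Wordragen, G. (2024). Structure and independence in hyperbolic uniform disk graphs. *arXiv:2407.09362*.

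Calder, J., Huang, Z., Murray, R., and Pickarski, A. (2026). On the continuum limit of t-SNE for data visualization. *arXiv:2604.12041*.

Charikar, M., Chekuri, C., Goel, A., Guha, S., and Plotkin, S. (1998). Approximating a finite metric by a small number of tree metrics. In *FOCS*.

Chierichetti, F., Kumar, R., Lattanzi, S., Mitzenmacher, M., Panconesi, A., and Raghavan, P. (2009). On compressing social networks. In *KDD*.

Hinton, G. and Roweis, S. (2002). Stochastic neighbor embedding. In *NIPS*.

Kisfaludi-Bak, S. (2020). Hyperbolic intersection graphs and (quasi)-polynomial time. In *SODA*.

Kleinberg, J. and Tardos, É. (2002). Approximation algorithms for classification problems with pairwise relationships: metric labeling and Markov random fields. *Journal of the ACM*, 49(5).

Klimovskaia, A., Lopez-Paz, D., Bottou, L., and Nickel, M. (2020). Poincaré maps for analyzing complex hierarchies in single-cell data. *Nature Communications*, 11.

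Lee, J. R. and Naor, A. (2005). Extending Lipschitz functions via random metric partitions. *Inventiones Mathematicae*, 160.

Li, H. and Pimentel-Alarcón, D. (2023). Visualizing Grassmannians via Poincare embeddings. In *VISIGRAPP, Volume 3: IVAPP*, pages 27–39.

Li, R. and Mossel, E. (2026). Some theoretical limitations of t-SNE. *arXiv:2604.13295*.

Lieb, E. H. and Loss, M. (2001). *Analysis*, second edition. American Mathematical Society.

Lipton, R. J. and Tarjan, R. E. (1980). Applications of a planar separator theorem. *SIAM Journal on Computing*, 9(3).

Miller, G. L., Teng, S.-H., Thurston, W., and Vavasis, S. A. (1997). Separators for sphere-packings and nearest neighbor graphs. *Journal of the ACM*, 44(1).

Naor, A. and Ren, K. (2025). Euclidean embedding, randomized clustering, and Lipschitz extension for finite and doubling subsets of $L_p$ when $p>2$. *arXiv:2502.10543*.

Nickel, M. and Kiela, D. (2017). Poincaré embeddings for learning hierarchical representations. In *NIPS*.

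Shaham, U. and Steinerberger, S. (2017). Stochastic neighbor embedding separates well-separated clusters. *arXiv:1702.02670*.

Snoeck, S., Bergam, N., and Verma, N. (2025). Compressibility barriers to neighborhood-preserving data visualizations. *arXiv:2508.07119*.

Van der Maaten, L. and Hinton, G. (2008). Visualizing data using t-SNE. *Journal of Machine Learning Research*, 9.
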